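# A Short Proof of the Forgetting-Factor Regret Bound for Online Gradient Descent

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article gives a short proof of the theorem of Liu, Zhao, and Yin on the forgetting-factor regret of online gradient descent. Written as inequalities between squared norms, smoothness, the definition of the projection, and strong convexity form a single chain. Evaluating the chain at the next minimizer and summing proves the theorem, with no auxiliary lemma. The bound obtained is at most a quarter of the original one and involves neither a gradient bound nor the motion of the minimizers. Brief proofs of the four companion theorems are also given.**

***Index Terms*—Forgetting-factor regret, online convex optimization, projected gradient descent.**

## I. Introduction

In online convex optimization, a learner selects a point $x_t$ of a feasible set $X$, observes a convex loss $f_t$, and then selects $x_{t+1}$ [2]. Let $x_t^*$ minimize $f_t$ over $X$, and put $\Delta_t\triangleq f_t(x_t)-f_t(x_t^*)\ge0$. A sublinear bound on $\sum_{t\le T}\Delta_t$ controls these gaps only on average. To measure tracking, Liu, Zhao, and Yin [1] introduced the forgetting-factor regret

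$$\text{regret}_T^F\triangleq\sum_{t=1}^T\rho^{T-t}\Delta_t,\qquad \rho\in(0,1), \tag{1}$$

which dominates the last gap $\Delta_T$. The notion has since been carried over to networks [3] and zero-sum games [4].

The bounds in [1] depend on the variations

$$F_t\triangleq\sup_{x\in X}|f_{t+1}(x)-f_t(x)|,\qquad \theta_t\triangleq\|x_{t+1}^*-x_t^*\|. \tag{2}$$

The main theorem, [1, Th. 1], concerns the online gradient descent algorithm (OGDA) with step size $\alpha$ on a compact convex set. The losses are $\sigma$-strongly convex and $L_S$-smooth, with gradients bounded by $L$. The theorem states that if

$$\max\Big\{\frac12,\,1-\frac{\sigma}{4L_S}\Big\}<\rho<1,\qquad \frac{4(1-\rho)}{\sigma}<\alpha\le\min\Big\{\frac1{L_S},\frac2\sigma\Big\}, \tag{3}$$

then, with $\beta=\rho+\sigma\alpha/4-1$,

$$\text{regret}_T^F\le\frac1\beta\Big\{\rho^T\Delta_1+2\sum_{t=1}^T\rho^{T-t}F_t+L\sum_{t=1}^T\rho^{T-t}\theta_t\Big\}. \tag{4}$$

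It also states that $\text{regret}_T^F\to0$ when $F_t\to0$ and $\theta_t\to0$.

The essential point is that one projected gradient step contracts the gap in function value. The closest existing arguments all begin by recasting the step as the minimization of a quadratic model.

The proof in [1], like Nesterov's static analysis [5], then uses convexity along a segment and a quadratic-growth lemma. It obtains the contraction factor $1-\sigma\alpha/4$. Karimi, Nutini, and Schmidt [6] obtain the factor $1-\sigma/L_S$ for $\alpha=1/L_S$ from a proximal Polyak–Łojasiewicz (PL) inequality, which must itself be derived from strong convexity. Karimireddy, Stich, and Jaggi [7] treat Newton-type steps by a lemma comparing the constrained minima of two quadratics. Sharp static rates, with more involved proofs, are given in [11].

For time-varying losses, the nearest result is that of Kim, Madden, and Dall'Anese [8, Th. 4.1]. They assume the proximal PL inequality and derive a recursion for $\Delta_t$ in which $\theta_t$ does not appear. Related bounds without strong convexity are proved in [9] and [10].

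This article offers the following.

1) We prove [1, Th. 1] from the definitions alone. The quadratic model, the lemmas about it, and the separate estimate of the moving optimum are all dispensed with.
2) The same proof gives a smaller bound on a larger parameter range. No universal constant factor can be gained in this bound.
3) We give brief proofs of [1, Ths. 2–5]. In particular, the bound of [1, Th. 2] turns out to hold for every feasible sequence.

Section II-A contains the whole proof of the main theorem, and Sections II-B to II-D treat the other algorithms. Section III presents two examples, and Section IV concludes. The Appendix proves two facts needed only in Section II-D.

*Notation:* The Euclidean norm and inner product on $\mathbb R^d$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $e^k$ is the $k$th coordinate vector. The point of $X$ nearest to $y$ is $\mathcal P_X(y)$. We put $M\triangleq\max_{x\in X}\|x\|$. The quantity $F_t$ is written $F^{\sup}_{t,t+1}$ in [1].

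## II. Analysis of the Algorithms Under the Forgetting-Factor Regret

Each result below uses some of the following conditions.

A1) $X\subset\mathbb R^d$ is nonempty, compact, and convex.

A2) Each $f_t$ is differentiable on $X$, and there is a constant $\sigma\ge0$ such that, for all $t$ and all $x,y\in X$,
$$f_t(y)-f_t(x)\ge\langle\nabla f_t(x),y-x\rangle+\tfrac\sigma2\|y-x\|^2.$$

A3) There is a constant $L_S>0$ such that, for all $t$ and all $x,y\in X$,
$$f_t(y)-f_t(x)\le\langle\nabla f_t(x),y-x\rangle+\tfrac{L_S}2\|y-x\|^2.$$

A4) $\|\nabla f_t(x)\|\le L$ for all $t$ and all $x\in X$.

The inequalities in A2) and A3) are the definitions of strong convexity and smoothness used in [1]. For a bound at horizon $T$, they and A4) are needed only for $t\le T$.

### A. Forgetting-Factor Regret of OGDA

> **Algorithm 1: OGDA.**
> **Initialization:** A point $x_1\in X$ and a step size $\alpha>0$.
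> **For** $t=1,2,\dots$, set $x_{t+1}=\mathcal P_X\big(x_t-\alpha\nabla f_t(x_t)\big)$.

In [1] the iteration starts at $t=0$, which is one way of producing $x_1\in X$.

*Theorem 1:* Assume A1)–A3) with $\sigma>0$, and run Algorithm 1 with $\alpha\le1/L_S$. For every $\rho\in(0,1)$ with $\gamma\triangleq\rho+\sigma\alpha-1>0$,

$$\text{regret}_T^F\le\frac1\gamma\Big\{\rho^T\Delta_1+2\sum_{t=1}^T\rho^{T-t}F_t\Big\}. \tag{5}$$

If $F_t\to0$, then $\text{regret}_T^F\to0$ for every $\rho\in(0,1)$.

Theorem 1 contains [1, Th. 1] in full. Indeed, (3) gives $0<\beta<\sigma\alpha/4$, so $\gamma=\beta+3\sigma\alpha/4>4\beta$. Hence the right side of (5) is at most a quarter of the right side of (4).

*Proof:* If $X$ is a single point, all gaps vanish. Otherwise A2) and A3) force $\sigma\le L_S$, so $\sigma\alpha\le1$.

Write $g=\nabla f_t(x_t)$ and $z=x_{t+1}^*$. The point $y=x_t+\sigma\alpha(z-x_t)$ lies in $X$, so it is no closer to $x_t-\alpha g$ than $x_{t+1}$ is. This is the middle inequality in

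$$\begin{aligned}
\|g\|^2+\tfrac2\alpha\big(f_t(x_{t+1})-f_t(x_t)\big)
&\le\big\|g+\tfrac1\alpha(x_{t+1}-x_t)\big\|^2\\
&\le\big\|g+\sigma(z-x_t)\big\|^2\\
&\le\|g\|^2+2\sigma\big(f_t(z)-f_t(x_t)\big).
\end{aligned} \tag{6}$$

On expanding the squares, the first inequality is A3) with $L_S\le1/\alpha$, and the last is A2). Canceling $\|g\|^2$ and rearranging, we get

$$f_t(x_{t+1})-f_t(z)\le(1-\sigma\alpha)\big(f_t(x_t)-f_t(z)\big)\le(1-\sigma\alpha)\Delta_t. \tag{7}$$

The left side is at least $\Delta_{t+1}-2F_t$, so $\Delta_{t+1}\le(1-\sigma\alpha)\Delta_t+2F_t$. Writing $R_T=\text{regret}_T^F$, we conclude that

$$\begin{aligned}
\rho R_T\le R_{T+1}&=\rho^T\Delta_1+\sum_{t=1}^T\rho^{T-t}\Delta_{t+1}\\
&\le\rho^T\Delta_1+(1-\sigma\alpha)R_T+2\sum_{t=1}^T\rho^{T-t}F_t,
\end{aligned} \tag{8}$$

which is (5).

For the limit, let $0\le a_t\to0$. Splitting the sum at $T/2$ gives

$$\sum_{t=1}^T\rho^{T-t}a_t\le\frac{\rho^{T/2}\sup_ta_t+\sup_{t>T/2}a_t}{1-\rho}\longrightarrow0. \tag{9}$$

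With $a_t=F_t$, this and (5) give $R_T\to0$ for $\rho>1-\sigma\alpha$. Since $R_T$ is nondecreasing in $\rho$, the same holds for all $\rho\in(0,1)$. ■

*Remark 1:* Comparison with a point on the segment toward a minimizer is a classical device [5], and scaling by the ratio of curvatures also underlies the lemma in [7]. For $\alpha=1/L_S$, the recursion for $\Delta_t$ follows from [6] and [8]. Using the minimizer of a later loss as the comparator appears in [10]. What is offered here is the direct derivation (6)–(7), in which each of the three defining inequalities is used once. Since (6) holds for every $z\in X$, it needs no optimality condition and can be applied at the next minimizer. Table I compares the routes to the recursion, after which all of them finish with a weighted sum.

**TABLE I. Steps Leading to the Recursion for $\Delta_t$**

| Route | Contraction | Passage from $f_t$ to $f_{t+1}$ |
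|---|---|---|
| [1] | Quadratic model, two uses of convexity, quadratic-growth lemma, tuning of a weight | Definition of $F_t$, convexity, Cauchy–Schwarz, gradient bound |
| [6] with [8] | Quadratic model, proximal PL inequality and its derivation from A2) | Definition of $F_t$, drift of the optimal value |
| [7] with [8] | Two quadratic models, lemma comparing their constrained minima | Definition of $F_t$, drift of the optimal value |
| This article | The chain (6) | Definition of $F_t$ |

### B. Forgetting-Factor Regret of Gradient-Free Algorithms

The $\delta$-smoothing method of [1, Algorithm 2] produces random iterates in $X$. Under (3), the bound on $\mathbb E[\text{regret}_T^F]$ in [1, Th. 2] is the expectation of the right side of (4) plus $C_{\delta,\alpha}/(\beta(1-\rho))$. Here $C_{\delta,\alpha}$ is an explicit constant satisfying $C_{\delta,\alpha}\ge2d^2L^2\alpha$. That theorem also bounds the upper limit by this additional term when $F_t,\theta_t\to0$. Both assertions follow from the next statement.

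*Theorem 2:* Assume A1), A2) with $\sigma>0$, A4), and (3). Every sequence $\{x_t\}\subset X$ satisfies

$$\text{regret}_T^F\le\frac{L^2}{2\sigma(1-\rho)}\le\frac{C_{\delta,\alpha}}{\beta(1-\rho)}. \tag{10}$$

*Proof:* The last inequality of (6) uses only A2). With $z=x_t^*$, it gives $0\le L^2-2\sigma\Delta_t$, and summing proves the first bound. The second holds because $0<\beta<\sigma\alpha/4$ implies $C_{\delta,\alpha}/\beta\ge8d^2L^2/\sigma$. ■

The deterministic-difference method of [1, Algorithm 3] is Algorithm 1 with $\nabla f_t(x_t)$ replaced by the vector $h_t$, where

$$h_t[k]=\frac{f_t(x_t+c_te^k)-f_t(x_t-c_te^k)}{2c_t},\qquad c_t>0.$$

*Theorem 3:* Let the losses, $\alpha$, and $\rho$ be as for (5). Suppose also that $f_t$ is twice differentiable, with $|\partial_k^2f_t|\le L_H$, on each segment $[x_t-c_te^k,x_t+c_te^k]$. Then the deterministic-difference method satisfies

$$\text{regret}_T^F\le\frac1\gamma\Big\{\rho^T\Delta_1+\sum_{t=1}^T\rho^{T-t}\big(2F_t+M\sqrt d\,L_Hc_t\big)\Big\}. \tag{11}$$

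The regret tends to zero if $F_t\to0$ and $c_t\to0$.

This implies [1, Th. 3], which has $\beta$ in place of $\gamma$, the constant $4M$ in place of $M$, and an additional term in $\theta_t$.

*Proof:* Put $\varepsilon=h_t-\nabla f_t(x_t)$. Taylor's formula bounds each coordinate of $\varepsilon$ in absolute value by $L_Hc_t/2$. The update is an exact projected gradient step for $f_t+\langle\varepsilon,\cdot\rangle$, which satisfies A2) and A3) with the same constants. Applying (6) to this function gives (7) with the additional term

$$\langle\varepsilon,y-x_{t+1}\rangle\le2M\|\varepsilon\|\le M\sqrt d\,L_Hc_t$$

on the right. Carrying this term through (8) proves (11), and (9) gives the limit. ■

### C. Forgetting-Factor Regret of the Frank–Wolfe Algorithm

Starting from $x_1\in X$, [1, Algorithm 4] chooses $v_t\in\arg\min_{v\in X}\langle\nabla f_t(x_t),v\rangle$. It then lets $x_{t+1}$ minimize $f_t$ on the segment $[x_t,v_t]$.

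*Theorem 4:* Assume A1)–A3), with $\sigma=0$ allowed. For every $\alpha_0\in(0,1]$, these iterates satisfy

$$\Delta_t\le(1-\alpha_0)^{t-1}\Delta_1+2\sum_{s=1}^{t-1}(1-\alpha_0)^{t-s-1}F_s+2M^2L_S\alpha_0, \tag{12}$$

where $0^0=1$. If $F_t\to0$, then $\text{regret}_T^F\to0$ for every $\rho\in(0,1)$.

Summing (12) with the weights $\rho^{T-t}$ gives the bound of [1, Th. 4] without its term in $\theta_t$. The one-step estimate below is the standard one; compare [9, Lemma 3].

*Proof:* Let $g=\nabla f_t(x_t)$ and $z=x_{t+1}^*$. The line search and A3), followed by the choice of $v_t$ and A2), give

$$\begin{aligned}
f_t(x_{t+1})-f_t(x_t)-2M^2L_S\alpha_0^2&\le\alpha_0\langle g,v_t-x_t\rangle\\
&\le\alpha_0\langle g,z-x_t\rangle\le\alpha_0\big(f_t(z)-f_t(x_t)\big).
\end{aligned}$$

As in (7), it follows that $\Delta_{t+1}\le(1-\alpha_0)\Delta_t+2F_t+2M^2L_S\alpha_0^2$. Iterating proves (12).

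If $F_t\to0$, then (9), with $1-\alpha_0$ in place of $\rho$, gives $\limsup_t\Delta_t\le2M^2L_S\alpha_0$ for all $\alpha_0\in(0,1)$. Thus $\Delta_t\to0$, and (9) applies with $a_t=\Delta_t$. ■

### D. OGDA With a Forgetting Factor

Given $x_1\in X$, $\rho_0\in(0,1]$, and step sizes $\alpha_t>0$, [1, Algorithm 5] sets

$$x_{t+1}=\mathcal P_X(\rho_0x_t-\alpha_td_t),\qquad d_t=\nabla f_t(x_t)+\epsilon_t.$$

The losses may now be random. We assume $\mathbb E\|\epsilon_t\|^2\le v^2$ and $\mathbb E\langle\epsilon_t,x_t-x_t^*\rangle=0$, which are the properties of the gradient noise used in [1, (92)–(94)]. Put

$$\omega_t=x_{t+1}^*-\rho_0x_t^*,\qquad D_t=\mathbb E\|x_t-x_t^*\|^2,\qquad b_t=\frac{(L+v)^2\alpha_t}2+\frac{2M\,\mathbb E\|\omega_t\|}{\alpha_t}.$$

*Theorem 5:* Assume A1), A2), A4), and $0\in X$. For $\rho\le\rho_0^2$,

$$\begin{aligned}
\mathbb E[\text{regret}_T^F]\le{}&\frac{\rho_0^{2T-1}}{2\alpha_1}D_1+\sum_{t=1}^T\rho_0^{2T-2t-1}b_t\\
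&+\frac12\sum_{t=2}^T\rho_0^{2T-2t+1}\Big(\frac1{\alpha_t}-\frac1{\alpha_{t-1}}-\frac\sigma{\rho_0}\Big)D_t.
\end{aligned} \tag{13}$$

If $\sigma>0$, $\alpha_t=c/t$ with $c>0$, and $\mathbb E\|\omega_t\|=o(\alpha_t)$, then $\mathbb E[\text{regret}_T^F]\to0$ for every $\rho\in(0,1)$.

Inequality (13) is the bound in [1, Th. 5b)]. Part a) of that theorem follows by taking $\sigma=0$ and $\alpha_t\equiv\alpha$ and summing a geometric series. The distance argument of Zinkevich [2] suffices for the proof.

*Proof:* The norms $\|x_{t+1}-x_{t+1}^*\|$ and $\|x_{t+1}-\rho_0x_t^*\|$ are at most $2M$ and differ by at most $\|\omega_t\|$. Since $\rho_0x_t^*\in X$, Lemma A1 gives

$$\|x_{t+1}-x_{t+1}^*\|^2\le\|\rho_0(x_t-x_t^*)-\alpha_td_t\|^2+4M\|\omega_t\|.$$

Expand the square and take expectations. By A2) and $\mathbb E\|d_t\|^2\le(L+v)^2$,

$$2\rho_0\alpha_t\,\mathbb E\Delta_t+D_{t+1}\le(\rho_0^2-\rho_0\sigma\alpha_t)D_t+2\alpha_tb_t. \tag{14}$$

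Multiply by $\rho_0^{2T-2t-1}/(2\alpha_t)$ and sum over $t\le T$. Collecting the coefficients of each $D_t$, dropping the nonpositive terms in $\sigma D_1$ and $D_{T+1}$, and using $\rho\le\rho_0^2$ gives (13).

Under the additional hypotheses, $b_t\to0$. Then (14) and Lemma A2, with $a_t=\rho_0\sigma\alpha_t$, show that $D_t\to0$. Hence $\mathbb E\Delta_t\le L\sqrt{D_t}\to0$, and (9) applies. ■

## III. Examples

*Example 1:* The right side of (5) cannot be multiplied by a universal constant smaller than $1$. Take $X=[-1,1]$, $x_1=-1$, $a\ge1$, and

$$f_1(x)=\tfrac12x^2+x,\qquad f_t(x)=\tfrac12x^2-ax\quad(t\ge2).$$

With $\alpha=\sigma=L_S=1$, Algorithm 1 gives $x_2=-1$ and $x_t=1$ for $t\ge3$. The only nonzero gap is $\Delta_2=2a$, and the only nonzero $F_t$ is $F_1=a+1$. For $T\ge2$, the two sides of (5) are $2a\rho^{T-2}$ and $2(a+1)\rho^{T-2}$. Their ratio tends to $1$ as $a\to\infty$.

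*Example 2:* Removing $\theta_t$ can change the order of the bound. Take $X=[-1,1]$, $0<\eta\le1$, and

$$f_t(x)=x^2+(-1)^t\eta^2\sin(x/\eta).$$

Here A2) and A3) hold with $\sigma=1$ and $L_S=3$, any gradient bound satisfies $L\ge1$, and $F_t\le2\eta^2$. The minimizers are $x_t^*=(-1)^{t+1}s\eta$, where $s>0$ solves $2s=\cos s$, so $\theta_t=2s\eta$. The choice $\alpha=1/3$, $\rho=0.95$ satisfies (3). As $T\to\infty$, the bound (4) stays above a constant multiple of $\eta$, whereas the limit of (5) is $O(\eta^2)$.

## IV. Concluding Remarks

The forgetting-factor regret bound for OGDA follows from the chain (6), evaluated at the next minimizer, and the weighted sum (8). The gradient bound, the term in $\theta_t$, and the restriction $\rho>1/2$ are not needed. A gradient error is handled by applying the same chain to a linearly tilted loss.

Example 1 shows that (5) is tight when $\sigma\alpha=1$. For $\sigma\alpha<1$, the static rates in [11] suggest that $\gamma$ can be enlarged by a longer argument. The best constant in that range is not determined here.

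## Appendix

*Lemma A1:* Under A1), $\|\mathcal P_X(y)-u\|\le\|y-u\|$ for all $y\in\mathbb R^d$ and $u\in X$.

*Proof:* Let $p=\mathcal P_X(y)$. On $[0,1]$, the function $s\mapsto\|p+s(u-p)-y\|^2$ is smallest at $s=0$, so $\langle p-y,u-p\rangle\ge0$. Expanding $\|(u-p)+(p-y)\|^2$ proves the claim. ■

*Lemma A2:* Let $0<a_t\to0$ and $\sum_ta_t=\infty$. If $D_t\ge0$ and $D_{t+1}\le(1-a_t)D_t+o(a_t)$, then $D_t\to0$.

*Proof:* Fix $\eta>0$. For all large $t$, we have $a_t<1$ and $D_{t+1}-\eta\le(1-a_t)(D_t-\eta)$. The product of the factors $1-a_t$ tends to zero, so $\limsup_tD_t\le\eta$. ■
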